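# Winner-take-all competition between arbitrary groups of neurons in networks of optimal size

Claude

*Autonomous unpublished manuscript*

## Abstract

Lateral inhibition is known to make overlapping groups of neurons compete, provided that their overlaps are nondegenerate. Here we remove that proviso by adding interneurons that receive no external input. For any $m$ groups on $n$ principal neurons, none contained in another, we construct a symmetric threshold-linear network whose permitted sets of principal neurons are exactly the groups and their subsets. The construction works for self-excitation $\alpha<1$ and inhibition $\beta\ge2(1-\alpha)$, and we find the response of the principal neurons at every stable steady state. We also determine the cost. Among symmetric networks with unrestricted real weights, the total number of neurons needed in the worst case is $\Theta(n+H^{1/3})$, where $H=m\log(2M/m)$ and $M=\binom{n}{\lfloor n/2\rfloor}$. Thus $O(n)$ interneurons suffice for any $n^2$ groups, and the hardest collections need $\Theta(2^{n/3}n^{-1/6})$ neurons. With $p$-bit weights, where $p$ is at least a large constant times $\log(nm)$, the answer becomes $\Theta(n+H^{1/3}+(H/p)^{1/2})$.

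&nbsp;

A threshold-linear network can hold memories as permitted sets, the sets of neurons that some input makes active together at a stable steady state [1, 2, 3]. Xie, Hahnloser and Seung [1] stored a collection of groups by letting two neurons inhibit each other unless they share a group. Their main theorem says that, under strong inhibition, this rule avoids spurious permitted sets exactly when the collection is nondegenerate. That condition means that neurons which share groups pairwise always lie in one common group, and it already fails for $\{1,2\},\{2,3\},\{1,3\}$. They asked for a method that handles every collection. Curto, Degeratu and Itskov [4] enlarged the class of exactly storable collections by using heterogeneous weights, and described the permitted sets of symmetric networks through distance geometry. They did not obtain a method for arbitrary groups.

In this paper, we answer the question of [1] with a network containing interneurons. The dynamics is still threshold-linear and symmetric, and the winning group still amplifies its input linearly. The cutoff for potential winners, proved in [1] for disjoint groups, now holds for arbitrary overlaps.

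Spending one hidden unit per memory is a familiar device [5, 6], and it is the simplest case of our construction. Large collections need far fewer units. We show that any feedforward circuit that generates the groups can be built into the recurrent connections without creating unwanted stable states. A compact choice of circuit then makes the size of the network proportional to $n$ plus the cube root of the information to be stored. In the worst case, no symmetric network does better by more than a constant factor.

## 1 Basic definitions

There are $n\ge2$ *principal neurons* and $m$ groups. We write $\xi_i^a=1$, or $i\in a$, if neuron $i$ is a member of group $a$, and $\xi_i^a=0$ otherwise. As in [1], the groups cover all principal neurons. We also assume that no group lies inside another, since deleting the smaller one leaves the family of subsets of groups unchanged. By Sperner's theorem, $m\le M=\binom{n}{\lfloor n/2\rfloor}$. Logarithms are to base two.

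The network has $N\ge n$ neurons, and the last $N-n$ are *interneurons*. Its state $z$ lies in the nonnegative orthant and obeys

$$\dot z+z=[h+Wz]^+,\qquad h=(b,c). \tag{1}$$

The principal part of $z$ is denoted by $x$. The input $b\in\mathbb R^n$ is arbitrary. The bias $c$ of the interneurons is fixed, and equals zero in all our constructions. Neuron $k$ is *active* if $z_k>0$ and *silent* otherwise. The matrix $W$ is symmetric, so it can be specified through the energy

$$E(z)=\tfrac12z^TQz-h^Tz,\qquad Q=I-W.$$

Stability and local minima are always understood relative to the orthant.

**Circuits.** A *circuit* of size $S$ has nodes $1,\dots,S$. The first nodes are *inputs*, with values $\omega_k\in\{0,1\}$. Every other node is a *gate*, with value $[\ell_k(\omega)]^+$, where

$$\ell_k(\omega)=w_{k0}+\sum_{1\le j<k}w_{kj}\cdot(\text{value of node }j).$$

The circuit *generates the groups* if it has distinct gates $o(1),\dots,o(n)$ such that the vector $(\ell_{o(i)}(\omega))_i$ ranges exactly over the vectors $(1-2\xi_i^a)_i$ as $\omega$ varies. Every collection has such a circuit (Section 5).

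Let $A=(|w_{kj}|)_{k,j\ge1}$, with zero rows for the inputs. This matrix is strictly lower triangular. The *gain* of the circuit is the sum of all entries of $I+A+A^2+\cdots$, that is, the total absolute weight of all directed paths.

**Connectivity.** Fix a circuit that generates the groups, and let $G$ be its gain rounded up. Fix also a set $\mathcal C$ of at most $n$ groups that cover the principal neurons. The interneurons are a *pointer* $y_a$ for each $a\in\mathcal C$, one further pointer $y_0$ that drives the circuit, and a pair $u_k,v_k$ for each node. Define the linear forms

$$s=\sum_ix_i,\qquad Y=y_0+\sum_{a\in\mathcal C}y_a,\qquad g_i=u_{o(i)},\qquad q_i=g_i+\sum_{a\in\mathcal C}(1-\xi_i^a)y_a,$$

$$e_k=\begin{cases}u_k+v_k-y_0&\text{if $k$ is an input,}\\ u_k-v_k-w_{k0}y_0-\sum_{1\le j<k}w_{kj}u_j&\text{if $k$ is a gate.}\end{cases}$$

With $\lambda=3G^2$ and $\Lambda=100n^2G^2$, define the quadratic forms

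$$\Psi=\sum_k\left(e_k^2+2\lambda u_kv_k\right),\qquad \Phi=\tfrac12(s-Y)^2+\sum_{a<a'}y_ay_{a'}+x^Tq+\tfrac\Lambda2\Psi, \tag{2}$$

where $a,a'$ run over $\mathcal C\cup\{0\}$. Writing $\kappa=1-\alpha$, we set the weights by

$$z^TQz=\kappa\|x\|^2+2\beta\,\Phi(z). \tag{3}$$

This network has at most $2n+2S+1$ neurons. We borrow the term pointer from [7]. Representing a feedforward computation by squared errors is an idea used in [8, 9].

**Zeros of $\Phi$.** Every term of Eq. (2) is nonnegative on the orthant. By induction on $k$, we have $\Psi=0$ exactly when there is an $\omega$ such that $(u_k,v_k)=y_0(\omega_k,1-\omega_k)$ at the inputs and $(u_k,v_k)=y_0([\ell_k(\omega)]^+,[-\ell_k(\omega)]^+)$ at the gates.

Consequently, a state with $\Phi=0$ and $x=0$ is the zero state. If $\Phi=0$ and $x\ne0$, exactly one pointer is active, its rate is $s$, and for some group $a$

$$q_i=s(1-\xi_i^a)\ \text{ for all } i,\qquad x_j=0\ \text{ for } j\notin a. \tag{4}$$

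We say that such a state *selects* $a$. Any nonzero $x\ge0$ supported in $a$ is the principal part of a state that selects $a$. Only finitely many zeros of $\Phi$ have a given principal part.

## 2 Global stability

We first check that activity cannot diverge, and that stability can be read from the energy.

**Theorem 1** *Let $\alpha<1$ and $\beta>0$. For any input, every trajectory of the network (3) is bounded and approaches the set of steady states.*

**Proof:** Eq. (1) can be written $\dot z_k=-\min\{z_k,\partial_kE\}$. Hence $\dot E\le-\|\dot z\|^2$, and $z$ is a steady state if and only if

$$\partial_kE(z)\ge0\ \text{ for all $k$, with equality when } z_k>0. \tag{5}$$

By the description of the zeros of $\Phi$, we have $z^TQz>0$ for every nonzero $z\ge0$. So $E$ is radially unbounded on the orthant, and LaSalle's invariance principle applies. ∎

The next lemma belongs to the standard theory of symmetric networks [3]. We include a proof because our steady states can have neurons exactly at threshold.

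**Lemma 1** *In any symmetric network (1), a Lyapunov stable steady state is a local minimum of $E$. A state is an asymptotically stable steady state if and only if it is a strict local minimum.*

**Proof:** If $z,z'$ are steady states with the same active neurons, Eq. (5) gives
$$E(z')-E(z)=\tfrac12(\nabla E(z)+\nabla E(z'))^T(z'-z)=0.$$
So $E$ takes finitely many values on steady states. In a small closed ball around a steady state $z$, all steady states therefore have energy $E(z)$.

If $z$ is stable, a trajectory starting close enough stays in this ball and approaches the steady states in it. Its initial energy is thus at least $E(z)$. If $z$ is asymptotically stable, nearby starting points other than $z$ are not steady, so the inequality is strict.

Conversely, a strict local minimum is stable by Lyapunov's theorem. It is also the only steady state in a small ball, so it attracts nearby trajectories. ∎

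## 3 Groups and permitted sets

The following definition is that of [1] when there are no interneurons.

**Definition 1** *A set $\sigma$ of principal neurons is* permitted *if, for some input $b$, there is an asymptotically stable steady state whose active principal neurons are exactly $\sigma$. A network* stores *the groups if its permitted sets are exactly the groups and their subsets.*

Two things have to be shown: that no desired set is missing, and that no other set appears. We begin with the first. For an input $b$, define the group input $B^a$ and the response $x^a$ by

$$B^a=\sum_i\xi_i^a[b_i]^+,\qquad x_i^a=\frac{\xi_i^a[b_i]^+}{1-\alpha}.$$

**Lemma 2** *Let $\alpha<1$ and $\beta>0$. Suppose that*

$$B^a>0\quad\text{and}\quad\beta B^a>\kappa b_j\ \text{ for all } j\notin a. \tag{6}$$

*Then every state of the network (3) that selects $a$ and has principal part $x^a$ is asymptotically stable. In particular, every subset of a group is permitted.*

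**Proof:** Let $z^*$ be such a state. Choose $\theta\in(0,1)$ with $\theta\beta B^a>\kappa b_j$ for all $j\notin a$, and write

$$E=\left[\tfrac\kappa2\|x\|^2-b^Tx+\theta\beta x^Tq\right]+\beta\left[\Phi-\theta x^Tq\right].$$

The second bracket is at least $(1-\theta)\Phi$. At $z^*$ we have $q_j=B^a/\kappa$ for $j\notin a$, so $\theta\beta q_j>b_j$ in a neighborhood of $z^*$. There the first bracket is at least

$$\sum_{i\in a}\left(\tfrac\kappa2x_i^2-b_ix_i\right)+\sum_{j\notin a}\tfrac\kappa2x_j^2.$$

On the orthant this expression has the unique minimizer $x^a$, with value $E(z^*)$. Hence $E\ge E(z^*)$ near $z^*$, and equality requires $x=x^a$ and $\Phi=0$. Only finitely many states satisfy both conditions, so $z^*$ is a strict local minimum and Lemma 1 applies.

For a nonempty subset $\sigma$ of $a$, take $b_i=1$ on $\sigma$ and $b_i=-1$ elsewhere. For the empty set, take $b=0$ and $z=0$. ∎

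The absence of spurious sets needs no condition on the overlaps.

**Theorem 2** *Let $\alpha<1$ and $\beta\ge2(1-\alpha)$. For every collection of groups, degenerate or not, and every circuit that generates it, the network (3) stores the groups.*

The difficulty is that symmetric connections carry feedback. The principal neurons could force the circuit into an incorrect state and hold it there. The following lemma rules this out for inputs of any size.

**Lemma 3** *If $\alpha<1$ and $\beta\ge2(1-\alpha)$, then for every input, every local minimum of $E$ in the network (3) satisfies $\Phi=0$.*

**Proof:** Let $z$ be a local minimum, so that Eq. (5) holds. Call $\zeta$ a *test vector* if it vanishes on all silent neurons. Every test vector satisfies

$$\nabla E(z)^T\zeta=0,\qquad\zeta^TQ\zeta\ge0. \tag{7}$$

We write $\mathbf 1[\cdot]$ for the unit vector of a neuron. Forms written without an argument are evaluated at $z$.

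If $x=0$, the choice $\zeta=z$ gives $z^TQz=0$, so $\Phi=0$. Assume from now on that $s>0$, and put $X_a=\sum_{i\in a}x_i$. For the pointer $y_a$ with $a\in\mathcal C$, Eq. (5) reads

$$X_a\le2Y-y_a,\quad\text{with equality if } y_a>0. \tag{8}$$

Some group in $\mathcal C$ contains the most active principal neuron. Therefore

$$Y\ge s/(2n). \tag{9}$$

Let $z^\circ$ agree with $z$ on $y_0$ and all $u_k,v_k$, and vanish elsewhere. This is a test vector, and the first part of Eq. (7) gives

$$x^Tg+\Lambda\Psi=y_0(s-2Y+y_0). \tag{10}$$

*Case 1: $y_a>0$ for some $a\in\mathcal C$.*

No other $a'\in\mathcal C$ has an active pointer, because $\Phi(\mathbf 1[y_a]-\mathbf 1[y_{a'}])=-1$ would violate Eq. (7). So $Y=y_0+y_a$, and Eq. (8) gives $X_a=2y_0+y_a>0$. Thus some $i\in a$ is active.

If some $j\notin a$ were active too, the test vector $\zeta=2\cdot\mathbf 1[x_i]-\mathbf 1[x_j]+2\cdot\mathbf 1[y_a]$ would have $\zeta^TQ\zeta=5\kappa-3\beta<0$. Hence $x$ is supported in $a$ and $s=2y_0+y_a$.

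Eq. (10) now says $x^Tg+\Lambda\Psi=y_0(y_0-y_a)$, so $\Lambda\Psi\le y_0^2$. The test vector $\zeta=z^\circ-y_0\mathbf 1[y_a]$ has

$$\zeta^TQ\zeta=\beta(\Lambda\Psi-2y_0^2)\le-\beta y_0^2.$$

It follows that $y_0=0$. Then $x^Tg=\Psi=0$ and $s=Y$, so every term of $\Phi$ vanishes.

*Case 2: $y_a=0$ for all $a\in\mathcal C$.*

Here $y_0=Y\ge s/(2n)$. We show first that the circuit is nearly correct, and then that it is exactly correct.

(a) *No pair $u_k,v_k$ is jointly active.* Otherwise $\zeta=\mathbf 1[u_k]-\mathbf 1[v_k]$ is a test vector, and

$$\frac{\zeta^TQ\zeta}{\beta\Lambda}=\Psi(\zeta)\le4+\sum_{l>k}w_{lk}^2-2\lambda\le4+G^2-6G^2<0.$$

(b) *The errors are small.* Let $\chi_{o(i)}=x_i$, and let $\chi_k=0$ at all other nodes. Put $F_k=\chi_k/\Lambda-\sum_{l>k}w_{lk}e_l$. Then

$$\frac{\partial\Phi}{\partial u_k}=\Lambda(e_k+\lambda v_k+F_k),\qquad\frac{\partial\Phi}{\partial v_k}=\Lambda(\pm e_k+\lambda u_k),$$

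with the plus sign for inputs and the minus sign for gates. Apply Eq. (5) and (a).

- If $v_k>0$, then $e_k=0$.
- If $u_k>0$, then $e_k=-F_k$.
- If both vanish at a gate, then $-F_k\le e_k\le0$.
- Both cannot vanish at an input, since this would require $e_k=-y_0\ge0$.

In all cases $|e_k|\le|F_k|$. Componentwise, then, $|e|\le A^T|e|+\chi/\Lambda$. Iterating gives $\|e\|_1\le Gs/\Lambda$, and so

$$\Lambda\Psi=\Lambda\|e\|^2\le\frac{G^2s^2}{\Lambda}=\frac{s^2}{100n^2}\le\frac{y_0^2}{25}. \tag{11}$$

(c) *The circuit indicates a group.* At each input, set $\omega_k=1$ if $u_k>0$ and $\omega_k=0$ otherwise. Let $a$ be the group generated by $\omega$. Put $\delta_k=|u_k-y_0\omega_k|$ at the inputs and $\delta_k=|u_k-v_k-y_0\ell_k(\omega)|$ at the gates.

By (a), $u_k=[u_k-v_k]^+$. Since rectification is 1-Lipschitz, $\delta\le|e|+A\delta$. Hence
$$\delta_k\le G\|e\|_1\le\varepsilon y_0,\qquad \varepsilon=\frac1{50n}.$$
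Since $\ell_{o(i)}(\omega)=1-2\xi_i^a$, we obtain

$$v_{o(i)}>0\ \text{ and }\ g_i=0\ \text{ for } i\in a,\qquad g_j\ge(1-\varepsilon)y_0\ \text{ for } j\notin a. \tag{12}$$

(d) *All active principal neurons lie in $a$.* Eq. (10) reads $x^Tg+\Lambda\Psi=y_0(s-y_0)$. If no member of $a$ were active, Eq. (12) would give $(1-\varepsilon)s\le s-y_0$, contrary to $y_0\ge s/(2n)$. So some $i\in a$ is active.

Suppose that some $j\notin a$ is also active, and take $\zeta=2\cdot\mathbf 1[x_i]-\mathbf 1[x_j]+(2/y_0)z^\circ$. By Eqs. (11) and (12),

$$2\Phi(\zeta)=1-\frac{4g_j}{y_0}+\frac{4\Lambda\Psi}{y_0^2}\le1-3.92+0.16=-2.76.$$

Then $\zeta^TQ\zeta\le5\kappa-2.76\beta<0$, which contradicts Eq. (7).

(e) *The errors vanish.* Use downward induction on $k$. If $k=o(i)$ with $i\in a$, then $v_k>0$, so $e_k=0$. At every other node $\chi_k=0$ by (d), so $|e_k|\le\sum_{l>k}|w_{lk}||e_l|=0$. Thus $\Psi=0$.

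Finally, $x^Tg=0$ by (d) and Eq. (12), and Eq. (10) gives $s=y_0$. Therefore $\Phi=0$. ∎

**Proof of Theorem 2:** Subsets of groups are permitted by Lemma 2. By Lemmas 1 and 3, a stable steady state is either zero or selects a group. By Eq. (4), its active principal neurons lie in that group. ∎

The weights in Eq. (3) have both signs, but the excitation between neurons can be concentrated in a single cell.

**Corollary 1** *With one more interneuron, all connections between distinct neurons can be made inhibitory, except those to and from the new neuron. Theorems 1 and 2 still hold, and the principal parts of the stable steady states are unchanged.*

**Proof:** Add a neuron $t$, and add $\frac K2(t-\sum_kz_k)^2$ to $E$, where $K$ is the least integer exceeding every $|Q_{kl}|$. The weight between distinct old neurons becomes $-Q_{kl}-K<0$. The quadratic part of the energy stays positive on nonzero states.

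Minimizing in $t$ shows that every local minimum has $t=\sum_kz_k$. So the local minima of the two energies correspond, and so do the strict ones. The proof of Theorem 3 below shows that, for $\beta\ge2(1-\alpha)$, all local minima are strict. Lemma 1 then gives the claim. ∎

## 4 The potential winners

We now determine which groups can win for a given input. Let $b_{\max}=\max_ib_i$. If $b_{\max}\le0$, every steady state has $z^TQz=b^Tx\le0$. The only steady state is then $z=0$, and it is the strict global minimum of $E$. The remaining inputs are covered by the next theorem.

**Theorem 3** *Let $\alpha<1$, $\beta\ge2(1-\alpha)$ and $b_{\max}>0$. For any collection of groups, all stable steady states of the network (3) are asymptotically stable. Their principal parts are exactly the responses $x^a$ of the groups with*

$$B^a>(1-\alpha)\beta^{-1}b_{\max}. \tag{13}$$

**Proof:** Eq. (13) implies Eq. (6). The converse is clear if $b_{\max}$ is attained outside $a$. If it is attained inside $a$, the converse follows from $B^a\ge b_{\max}$ and $\beta>\kappa$. By Lemmas 1 and 2, it is therefore enough to show that every local minimum selects a group satisfying Eq. (6) and has principal part $x^a$.

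Let $z$ be a local minimum. It is nonzero because $b_{\max}>0$, so by Lemma 3 it selects a group $a$. At this state

$$\partial E/\partial x_i=\kappa x_i-b_i+\beta s(1-\xi_i^a).$$

Eq. (5) gives $x=x^a$, $s=B^a/\kappa>0$, and $b_j\le\beta s$ for $j\notin a$.

Suppose that $b_j=\beta s$ for some $j\notin a$. Choose an active $i\in a$, let $\tilde z$ be $z$ with its principal part set to zero, and put
$$\zeta=\mathbf 1[x_j]-2\cdot\mathbf 1[x_i]-(2/s)\tilde z.$$
A short step along $\zeta$ stays in the orthant. Moreover $\nabla E^T\zeta=0$ and $\zeta^TQ\zeta=5\kappa-3\beta<0$, so the step lowers $E$. This contradiction proves Eq. (6). ∎

## 5 The number of neurons

It remains to choose a small circuit, and to compare the resulting network with all other symmetric networks.

**Definition 2** *A number is* $p$-bit *if it is an integer multiple of $2^{-p}$ with absolute value at most $2^p$. Let $N(n,m)$ be the least $N$ such that every collection of at most $m$ groups on $n$ principal neurons is stored by a symmetric network (1) with at most $N$ neurons. Define $N_p(n,m)$ in the same way for networks with $p$-bit weights and biases.*

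**Theorem 4** *Let $n\ge2$, $1\le m\le M$ and $H=m\log(2M/m)$. Then*

$$N(n,m)=\Theta\big(n+H^{1/3}\big).$$

*There is an absolute constant $C$ such that, for all integers $p\ge C\log(nm)$,*

$$N_p(n,m)=\Theta\big(n+H^{1/3}+(H/p)^{1/2}\big).$$

*The implied constants are absolute. Networks of the form (3) attain both upper bounds, and so do those of Corollary 1.*

The proof needs three lemmas. Call a circuit $p$-bit if its coefficients are $p$-bit and its gain is at most $2^p$. The first lemma combines the row and column tables of circuit synthesis [10] with bit extraction [11, 12], carried out by iterating the tent map [13].

**Lemma 4** *For any list of $T$ strings of $R$ bits and any integer $p\ge1$, there is a circuit with $R$ gates whose joint values range exactly over the list. Its size is $S=O(R+p+\sqrt{TR/p})$, and it is $O(p+\log S)$-bit.*

**Proof:** Round $R$ and $p$ up to powers of two, padding the strings. Let $L=\max\{R,p\}$, and let $U$ be the least power of two that is at least $L$ and at least $\sqrt{TR/p}$.

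Join the strings, $L/R$ at a time, into words of $L$ bits. Place the words in an array with $U$ rows and $Up/L$ columns. There is room for $U^2p/R\ge T$ strings, and we fill unused places by repetition.

The inputs name, in binary, a row, a column and a slot within a word. A gate of the form $[1-\text{Hamming distance}]^+$ detects each name. This gives $O(U)$ indicators $\rho_i,\rho'_j,\rho''_k$ for rows, columns and slots.

Cut each word into $L/p$ blocks of $p$ bits. Encode a block $\eta_1,\dots,\eta_p$ by the number $t_1$, where $t_{p+1}=1/2$ and

$$t_k=\begin{cases}t_{k+1}/2&\text{if }\eta_k=0,\\1-t_{k+1}/2&\text{if }\eta_k=1.\end{cases}$$

Each $t_k$ is a multiple of $2^{-p-1}$ in $(0,1)$. For $k\le p$, it is above $1/2$ if $\eta_k=1$ and below $1/2$ otherwise. The block is therefore recovered from $t_1$ by $O(p)$ gates:

$$t_{k+1}=\big[2t_k-4[t_k-\tfrac12]^+\big]^+,\qquad\eta_k=[2^{p+1}(t_k-\tfrac12)]^+-[2^{p+1}(t_k-\tfrac12)-1]^+.$$

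Let $\theta_{ijl}$ encode block $l$ of the word in row $i$ and column $j$. For each of the $U$ pairs $(j,l)$, form the gate

$$\Big[\sum_i\theta_{ijl}\rho_i+\rho'_j-1\Big]^+.$$

It vanishes unless $j$ is the named column. Its sum over $j$ is thus the code of block $l$ of the named word.

Decoding all blocks takes $O(L)$ gates. Another $O(L)$ gates, of the form $[\text{bit}+\rho''_k-1]^+$ and summed over slots, extract the named string. The total size is $O(U)$.

The paths from $t_k$ to $t_{k+1}$ have total absolute weight 6. Outside these iterations the circuit has a bounded number of layers. Its gain is therefore at most $U^{O(1)}2^{O(p)}$. ∎

Listing the groups takes $nm$ bits, which is much more than $H$ when $m$ is close to $M$. The second lemma closes this gap. Chain decompositions have long been used to encode monotone Boolean functions [14, 15].

**Lemma 5** *Suppose that $2^{3n/4}<m\le M$ and that there are at most $m$ groups. Then there are a list of $T$ strings of $R=O(n^2)$ bits, with $TR=O(H)$, and a Boolean decoder of fan-in two, size $O(2^{n/4})$ and depth $O(n)$, with the following property. When the decoder is given a string from the list and $\lceil\log n\rceil$ arbitrary further bits, its outputs range exactly over the vectors $\xi^a$.*

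**Proof:** We use $M=\Theta(2^n/\sqrt n)$. Let $\Delta\subseteq\{0,1\}^n$ consist of all subsets of groups. Since $\Delta$ is closed under taking subsets, the number of cube edges leaving it is

$$\sum_{\sigma\in\Delta}(n-2|\sigma|)\le\sum_{\sigma\in\{0,1\}^n}\big|n-2|\sigma|\big|\le2^n\sqrt n, \tag{14}$$

by the Cauchy–Schwarz inequality.

Permute the coordinates uniformly at random, and split off the first $r=\lceil n/5\rceil$. By the theorems of Dilworth and Sperner, $\{0,1\}^r$ can be partitioned into $\nu=\binom r{\lfloor r/2\rfloor}$ chains. Order the points $\gamma_0,\gamma_1,\dots$ of $\{0,1\}^{n-r}$ by the reflected Gray code, translated modulo two by a uniformly random vector. Consecutive points differ in one coordinate.

Let *column* $(j,k)$ consist of the points $(v,\gamma_k)$ with $v$ in the $j$th chain. There are $\nu2^{n-r}=O(M)$ columns, which we number lexicographically. The members of $\Delta$ form an initial segment of each column, and we call its length $f(j,k)$ the *height*. A group is maximal in $\Delta$, so it is the last member of this segment in its column. It is thus determined by a column number and a height.

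The difference $|f(j,k+1)-f(j,k)|$ counts the edges from $(v,\gamma_k)$ to $(v,\gamma_{k+1})$, with $v$ in the $j$th chain, that have exactly one end in $\Delta$. For fixed $k$ and uniformly random $v\in\{0,1\}^r$, such an edge is uniform among the $n2^{n-1}$ edges of the cube. By Eq. (14), the expected sum of all these differences is at most

$$2^n\cdot\frac{2^n\sqrt n}{n2^{n-1}}=O(M).$$

Fix a permutation and a translation that achieve this bound. Passing from one chain to the next adds at most $(r+1)\nu=O(M)$ to the total variation of the height.

The points (column number, height) of the groups, taken in column order, now form a path in $\mathbb Z^2$ of $\ell_1$ length $O(M)$. Subdivide it into lattice steps of length at most $D=\lceil M/m\rceil$, and mark the points that represent groups. There are $O(m)$ points in all.

Cut this sequence into runs of $n$ points, padding the last run by repetition. Record each run by its first point, its steps and its marks. This takes $R=O(n\log(2D))=O(n^2)$ bits. Since $m\ge n$, there are $T=O(m/n)$ runs, and $TR=O(m\log(2D))=O(H)$.

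The decoder reads the further bits as a position in the run, and adds the steps up to that position. If the position is invalid or unmarked, it outputs $\xi^1$. Otherwise it computes $\gamma_k$ by exclusive-or operations, looks up the required member of the $j$th chain, and undoes the permutation.

A tree of adders has polynomial size and depth $O(\log^2n)$. The lookup has $2^r$ entries, so in disjunctive normal form it has size $2^rn^{O(1)}=O(2^{n/4})$ and depth $O(n)$. ∎

The third lemma limits what any symmetric network can store. It counts sign patterns of polynomials, as was done for principal minors in [16] and for separating polytopes in [17].

**Lemma 6** *Symmetric networks with $n$ principal neurons, at most $N$ neurons in all, and arbitrary real weights and biases have at most $2^{O(N^3)}$ different families of permitted sets.*

**Proof:** It suffices to count networks with exactly $N$ neurons.

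A steady state $z$ is a strict local minimum if and only if $\zeta^TQ\zeta>0$ for every nonzero $\zeta$ that is nonnegative on silent neurons and vanishes where $\partial_kE>0$. Necessity follows by moving along $\zeta$. For sufficiency, suppose that states $z'\ne z$ with $E(z')\le E(z)$ tend to $z$. Since $\nabla E(z)^T(z'-z)\ge0$, any limit point of $(z'-z)/\|z'-z\|$ is such a $\zeta$ with $\zeta^TQ\zeta\le0$.

Put $r=Qz-(0,c)$. We can always choose $b$ so that $\partial_iE$ is zero on active principal neurons and positive on silent ones, and this choice makes the cone of vectors $\zeta$ smallest. By Lemma 1, a set is therefore permitted if and only if it is the principal support of some $z\ge0$ with two properties:

1. Every interneuron has $r_k\ge0$ and $r_kz_k=0$.
2. The form $Q$ is positive on the nonzero vectors of the cone $\mathcal K$ in which $\zeta_k$ is free on active neurons, nonnegative on silent interneurons with $r_k=0$, and zero elsewhere.

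Property 2 fails exactly when some nonzero $\zeta\in\mathcal K$ has $\zeta_k(Q\zeta)_k\le0$ for all $k$. Indeed, if it fails, a minimizer of $\zeta^TQ\zeta$ over the unit vectors of $\mathcal K$ satisfies $(Q\zeta)_k=\mu\zeta_k$ on its support, with $\mu\le0$. The other implication is immediate.

The permitted sets are thus determined by the sign vectors occurring in the linear space

$$\{(\zeta,\ \tau,\ Q\zeta-\tau(0,c)):\ \zeta\in\mathbb R^N,\ \tau\in\mathbb R\}.$$

The vectors with $\tau>0$ describe the states, and those with $\tau=0$ decide property 2.

The sign vectors of a linear space are determined by the signs of the maximal minors of a basis matrix [18, Section 3.5]. Here there are at most $2^{2N+1}$ such minors. Each is a polynomial of degree at most $N$ in at most $N^2+N$ weights and biases.

By Warren's theorem and its extension to zero signs [19, 20], $L$ polynomials of degree at most $d$ in $V\le L$ real variables take at most $(8edL/V)^V$ patterns in $\{-,0,+\}^L$. With $L=2^{2N+1}$, $d=N$ and $V=N^2+N$, this is $2^{O(N^3)}$. ∎

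**Proof of Theorem 4:** Note that $m\le H\le nm$.

- *Upper bounds.* Let $p'$ be an integer with $1\le p'\le\lceil H^{1/3}\rceil$.

  If $m\le2^{3n/4}$, then $\log(2M/m)\ge\max\{1,\,n/4-\log(n+1)\}$, so $nm=O(H)$. Apply Lemma 4, with $p'$ in place of $p$, to the list of vectors $\xi^a$.

  If $m>2^{3n/4}$, apply it to the list of Lemma 5 and append the decoder, using the gates $[u+u'-1]^+$ and $[1-u]^+$ for AND and NOT. Both $R$ and the size of the decoder are $O(2^{n/4})=O(H^{1/3})$. The decoder multiplies the gain by at most $2^{O(n)}=m^{O(1)}$.

  In either case, append $n$ output gates with arguments $1-2\xi_i^a$. The result is an $O(p'+\log(nm))$-bit circuit that generates the groups and has size
  $$O\big(n+H^{1/3}+(H/p')^{1/2}\big).$$
  Theorem 2 with $\alpha=1/2$ and $\beta=1$ turns it into a network whose size has the same order. By Eqs. (2) and (3), the weights are again $O(p'+\log(nm))$-bit, and Corollary 1 preserves this.

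  For $N(n,m)$, take $p'=\lceil H^{1/3}\rceil$. For $N_p(n,m)$, take $p'=\min\{\lceil H^{1/3}\rceil,\lceil p/C\rceil\}$. Then $p'+\log(nm)\le3p/C$, so the weights are $p$-bit when $C$ is large enough.

- *Lower bounds.* We always have $N\ge n$, which suffices for $m\le5$. For $m\ge6$, fix two sets of size $\lceil n/2\rceil$ that cover the principal neurons. Add any $k=\lfloor m/2\rfloor-1\ge m/4$ of the other $M-2$ sets of that size. The number of collections obtained is
  $$\binom{M-2}{k}\ge\left(\frac{M-2}{k}\right)^k\ge\left(\frac{2M}{m}\right)^{m/4}=2^{H/4}.$$
  They require different families of permitted sets, so Lemma 6 gives $N^3=\Omega(H)$. There are only $2^{O(pN^2)}$ networks with at most $N$ neurons and $p$-bit parameters, so in that class we also have $pN^2=\Omega(H)$. ∎

Substituting $m\le n^2$ and $m=M$ gives two special cases.

**Corollary 2** *With unrestricted symmetric weights, any collection of at most $n^2$ groups can be stored using $O(n)$ interneurons. The worst case over all collections is $N(n,M)=\Theta(2^{n/3}n^{-1/6})$.*

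## 6 Examples

**One pointer per group** Let $\mathcal C$ contain all $m$ groups, and omit $y_0$ and the circuit. The proofs of Theorems 1–3 still apply, with Case 2 of Lemma 3 excluded by Eq. (9). For $\beta=1$ and $1/2\le\alpha<1$, the dynamics is

$$\dot x_i+x_i=\Big[b_i+\alpha x_i-\sum_jx_j+\sum_a\xi_i^ay_a\Big]^+,\qquad\dot y_a+y_a=\Big[\sum_i\xi_i^ax_i-2\sum_{a'\ne a}y_{a'}\Big]^+.$$

Three interneurons thus store the degenerate collection $\{1,2\},\{2,3\},\{1,3\}$. On a ring of $n$ neurons, $n$ interneurons store the arcs of any given width $d<n$. The guarantee in [1] requires $d<n/3+1$.

**Groups of fixed size** For collections of groups of exactly $k$ neurons, with $k\ge3$ fixed, the worst-case network size is $\Theta(n^{k/3})$. The lower bound follows from Lemma 6, since at least $2^{\binom nk-n}$ such collections cover all the neurons.

For the upper bound, list each $(k-1)$-set $\tau$ together with the vector $\eta$ marking the neurons that complete it to a group. Lemma 4 with $T\le n^{k-1}$, $R=2n$ and $p=\lceil n^{k/3}\rceil$ produces this list with $O(n^{k/3})$ nodes. Let further inputs name at most one neuron, through indicators $\iota_i$. Put $f_i=[\iota_i+\eta_i-1]^+$ and $f=\sum_if_i$. The vector with entries
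$$f_i+[\tau_i+f-1]^++\xi_i^1(1-f)$$
ranges exactly over the groups, at a cost of $O(n)$ more gates. In particular, $O(n)$ interneurons store any collection of triples.

**Groups defined by a rule** Suppose that a Boolean circuit of fan-in two and size $S$ recognizes the vectors $\xi^a$. Take $n$ inputs, output them if they are accepted, and output $\xi^1$ otherwise. Theorem 2 then stores the groups with $O(n+S)$ interneurons. For instance, if the principal neurons are the edges of a complete graph, polynomially many interneurons make its Hamiltonian cycles compete.

## 7 Discussion

Once interneurons are available, degeneracy is no obstacle to competition between groups. What matters in the worst case is the amount of information in the collection. The lower bound in Theorem 4 applies to every symmetric threshold-linear network, whatever its architecture, and the construction meets it for all $n$ and $m$.

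Hidden units are known to add power to symmetric models in other settings. Symmetric continuous-time networks can simulate discrete computations from a prescribed initial state [21]. Any function on the Boolean cube is the minimum of a quadratic over $O(2^{n/2})$ auxiliary binary variables [22]. Storing permitted sets requires control of every local minimum under every real input, and this is what Lemma 3 supplies.

The construction has costs. Its weights are set exactly and have a wide dynamic range, and Theorem 4 shows that high precision is unavoidable at the cube-root size. The compressed network does not come from a local learning rule, and it does not obey Dale's law. We have classified its stable states, but have not estimated their basins of attraction or the time needed to reach them.

Our analysis assumes $\beta\ge2(1-\alpha)$, whereas [1] needs only $\beta>1-\alpha$ for nondegenerate groups. Also, Theorem 4 concerns the total number of neurons. When $m$ is much smaller than $n^2$, that total is dominated by the principal neurons, and the least possible number of interneurons remains an open question.

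## References

[1] X. Xie, R. Hahnloser, and H. S. Seung. Learning winner-take-all competition between groups of neurons in lateral inhibitory networks. *Advances in Neural Information Processing Systems 13*, 2000.

[2] X. Xie, R. Hahnloser, and H. S. Seung. Selectively grouping neurons in recurrent networks of lateral inhibition. *Neural Computation*, 14:2627–2646, 2002.

[3] R. Hahnloser, H. S. Seung, and J.-J. Slotine. Permitted and forbidden sets in symmetric threshold-linear networks. *Neural Computation*, 15:621–638, 2003.

[4] C. Curto, A. Degeratu, and V. Itskov. Encoding binary neural codes in networks of threshold-linear neurons. *Neural Computation*, 25:2858–2903, 2013.

[5] E. B. Baum, J. Moody, and F. Wilczek. Internal representations for associative memory. *Biological Cybernetics*, 59:217–228, 1988.

[6] D. Krotov and J. J. Hopfield. Large associative memory problem in neurobiology and machine learning. *ICLR*, 2021.

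[7] R. Hahnloser, R. Douglas, M. Mahowald, and K. Hepp. Feedback interactions between neuronal pointers and maps for attentional processing. *Nature Neuroscience*, 2:746–752, 1999.

[8] M. Á. Carreira-Perpiñán and W. Wang. Distributed optimization of deeply nested systems. *AISTATS*, 2014.

[9] J. C. R. Whittington and R. Bogacz. An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. *Neural Computation*, 29:1229–1262, 2017.

[10] O. B. Lupanov. A method of circuit synthesis. *Izvestiya VUZ, Radiofizika*, 1:120–140, 1958.

[11] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Machine Learning Research*, 20(63):1–17, 2019.

[12] G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. arXiv:2110.03187, 2021.

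[13] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[14] G. Hansel. Sur le nombre des fonctions booléennes monotones de $n$ variables. *C. R. Acad. Sci. Paris*, 262:1088–1090, 1966.

[15] N. Pippenger. The complexity of monotone Boolean functions. *Mathematical Systems Theory*, 11:289–316, 1978.

[16] T. Boege, J. Selover, and M. Zubkov. Sign patterns of principal minors of real symmetric matrices. arXiv:2407.17826, 2024.

[17] P. Hrubeš and N. Talebanfard. On the extension complexity of polytopes separating subsets of the Boolean cube. arXiv:2105.11996, 2021.

[18] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler. *Oriented Matroids*. Cambridge University Press, 2nd edition, 1999.

[19] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.

[20] N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*. Elsevier and MIT Press, 1995.

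[21] J. Šíma and P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation*, 15:693–733, 2003.

[22] M. Anthony, E. Boros, Y. Crama, and A. Gruber. Quadratic reformulations of nonlinear binary optimization problems. *Mathematical Programming*, 162:115–144, 2017.
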